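# Inference in the joint frailty model of recurrent and terminal events with an unspecified frailty distribution: optimal rates depend on the arithmetic of the association parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint frailty model of recurrent and terminal events when neither the frailty distribution nor the baseline hazards are specified. What can be learned depends on the arithmetic of the parameter $\gamma$ that carries the frailty into the terminal hazard. Under regularity conditions, the semiparametric information for $\gamma$, and for the non-zero log hazard ratios of the terminal event, is positive when $\gamma$ is rational and zero when $\gamma$ is irrational. For bounded frailties and categorical covariates, we construct one confidence interval for $\gamma$ that is valid at every sample size, and we prove matching lower bounds on its length. The optimal length is of order $n^{-1/2}$ at rational $\gamma$. It is $n^{-1/2}\exp\{(\log n)^{1/3+o(1)}\}$ at almost every positive $\gamma$, and $n^{-1/2}\exp\{(\log\log n)^{2+o(1)}\}$ at almost every negative $\gamma$. No estimator of $\gamma$ converges at a polynomial rate uniformly over any interval. Consistent variable selection remains possible for every $\gamma$.

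## 1 Introduction

Patients under follow-up often experience repeated events, such as hospital admissions, until death ends the sequence. The joint frailty model of Liu et al. (2004) describes both outcomes. A latent variable $u$ multiplies the recurrence rate by $e^u$ and the hazard of death by $e^{\gamma u}$. The parameter $\gamma$ measures how strongly, and in which direction, proneness to recurrence is tied to mortality.

The distribution of $u$ is usually taken to be normal or log-Gamma. Likelihood methods with parametric random effects include those of Rondeau et al. (2007) and Zeng and Lin (2009). Han et al. (2020) added variable selection. Chan et al. (2024) used the Broken Adaptive Ridge penalty and stated two oracle properties for it: consistent selection and asymptotic normality at rate $\sqrt n$. The frailty family is chosen largely for convenience, so it is important to know which conclusions survive without it.

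Methods that leave the frailty distribution unspecified exist in a special case. Wang et al. (2001) estimate the recurrent event coefficients at rate $\sqrt n$. Huang and Wang (2004) do the same for the terminal event when $\gamma$ is known to equal one, and Xu et al. (2017) treat scale-change models under that restriction. Masci et al. (2023) fit a discrete bivariate frailty by the EM algorithm. To the best of our knowledge, no information bound or optimal rate is known for general $\gamma$.

Without recurrent events, the model reduces to the mixed proportional hazards model. That model is identified (Elbers and Ridder, 1982), but its information can be singular (Hahn, 1994; Ridder and Woutersen, 2003). Recurrent events are repeated measurements of the frailty, and the case $\gamma=1$ suggests that they remove the singularity. We show that they do so only when $\gamma$ is rational.

This article makes four contributions. **First**, we prove this dichotomy for the information. The negative half covers the normal and log-Gamma distributions. **Second**, we find the optimal length of a confidence interval for $\gamma$ in each regime of Table 1. One procedure attains all these lengths without knowing the regime. **Third**, we show that no polynomial rate for $\gamma$ holds uniformly, even if the baseline hazards and regression coefficients are known. **Fourth**, we show that consistent variable selection requires no frailty family.

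**Table 1.** Optimal length of a confidence interval for $\gamma$.

| True value of $\gamma$ | Optimal length |
|---|---|
| rational | $n^{-1/2}$ |
| almost every negative value | $n^{-1/2}\exp\{(\log\log n)^{2+o(1)}\}$ |
| almost every positive value | $n^{-1/2}\exp\{(\log n)^{1/3+o(1)}\}$ |
| a rational plus $n^{-\xi}$, $0<\xi<1/2$ | $n^{-\xi+o(1)}$ |

Several earlier ideas enter the proofs. We study functions of the data whose conditional mean does not depend on the frailty, as in functional differencing (Bonhomme, 2012), and we obtain rates from moduli of continuity (Donoho and Liu, 1991). The closest analytic work is that of Coman and Poletsky (2010), who relate the size of polynomials on the curve $(e^z,e^{\gamma z})$ to Diophantine approximation of $\gamma$. We need estimates for entire functions on that curve and prove them directly. Diophantine effects on statistical rates are also known in boxcar deconvolution (Johnstone and Raimondo, 2004), where the relevant number is a known width and not the parameter being estimated.

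Section 2 gives the model, the procedure and the theorems. Section 3 explains the mechanism, and Section 4 discusses consequences and limitations. The proofs are in Appendices I–IV.

## 2 Model and Methods

### 2.1 Notation, model and likelihood

A subject has covariates $Z\in\mathbb R^d$ and a frailty $u\sim F$ independent of $Z$. Given $(Z,u)$, recurrences follow a Poisson process $N^*$ with intensity $r$, and the terminal event time $D$ is independent of $N^*$ with hazard $h$, where

$$
r(t)=r_0(t)\exp(\beta_1^\top Z+u),\qquad h(t)=h_0(t)\exp(\beta_2^\top Z+\kappa+\gamma u),\qquad 0\le t\le\tau. \tag{2.1}
$$

The cumulative baseline hazards $R_0$ and $H_0$ are strictly increasing. We normalize them by $R_0(\tau)=H_0(\tau)=1$. This loses nothing, because $\kappa$ and the location of $F$ are free. We write

$$
v=e^u,\qquad w=e^{\kappa+\gamma u}.
$$

The censoring time $C^*\in(0,\tau]$ is independent of $(u,N^*,D)$ given $Z$. Put $Y=\min(D,C^*)$, $\delta=1\{D\le C^*\}$ and $N(t)=N^*(\min(t,Y))$. We observe $n$ independent copies of $X=(Z,Y,\delta,N(\cdot))$.

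The parameter $\theta$ consists of $(\beta_1,\beta_2,\gamma,\kappa,R_0,H_0,F)$ and the law of $(Z,C^*)$. Fix $B\ge1$. Let $\Theta$ be the set of all $\theta$ for which $\|Z\|\le B$, $|u|\le B$, and $\|\beta_1\|,\|\beta_2\|,|\gamma|,|\kappa|<B$. No smoothness is imposed on $r_0$, $h_0$ or $F$.

Let $Q$ be the law of $X$ when both $v$ and $w$ are replaced by one. The density of $X$ with respect to $Q$ is

$$
p_\theta=\int p_{e^u,\,e^{\kappa+\gamma u}}\,dF(u),\qquad
p_{v,w}=v^{N(Y)}w^{\delta}\exp\{(1-v)e^{\beta_1^\top Z}R_0(Y)+(1-w)e^{\beta_2^\top Z}H_0(Y)\}. \tag{2.2}
$$

### 2.2 Simultaneous interval estimation and variable selection procedure

Fix covariate values $z_0=0,z_1,\dots,z_d$ with $z_1,\dots,z_d$ linearly independent. Write $x^{[i]}=x(x-1)\cdots(x-i+1)$, with $x^{[0]}=1$. For a law $P$ of $X$, define

$$
\begin{aligned}
G_l(t)&=P(Z=z_l,\ Y\le t,\ \delta=1),\\
A_{li}(t)&=\mathbb E_P\big[1\{Z=z_l,\ Y\ge t\}\,N(t)^{[i]}\big],\\
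A_*(t)&=\mathbb E_P\big[1\{Z=0,\ Y=\tau\}\,N(t)\big].
\end{aligned}
$$

With supremum norms over $[0,\tau]$, set

$$
\mathsf d(P,\tilde P)=\|A_*-\tilde A_*\|_\infty+\sum_{l=0}^d\Big\{\|G_l-\tilde G_l\|_\infty+\sum_{i\ge0}\frac{\|A_{li}-\tilde A_{li}\|_\infty}{(i!)^2}\Big\}.
$$

Let $\mathbb P_n$ be the empirical law. Appendix IV shows that

$$
\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathsf d(\mathbb P_n,P_\theta)\le K_0/\sqrt n \tag{2.3}
$$

for a constant $K_0$ depending only on $B$ and $d$. For $0<\alpha<1/2$, the procedure is as follows.

**Step 1:** Form the set of $\tilde\theta\in\Theta$ with $\mathsf d(\mathbb P_n,P_{\tilde\theta})\le K_0/(\alpha\sqrt n)$.

**Step 2:** Let $\widehat I_n(\gamma)$, $\widehat I_n(\beta_{1,k})$ and $\widehat I_n(\beta_{2,k})$ be the smallest closed intervals containing the corresponding coordinates of this set.

**Step 3:** Select the regression coefficients whose intervals exclude zero.

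An interval is *honest* if its coverage probability is at least $1-\alpha$ at every $\theta\in\Theta$. By (2.3) and Markov's inequality, the intervals in Step 2 are simultaneously honest for every $n$.

### 2.3 Information bounds and optimal rates

The following conditions concern the true parameter only.

**C1.** $\theta\in\Theta$, and $F(du)\ge f_0\,du$ on some non-degenerate interval $I$, for some $f_0>0$.

**C2.** $P_\theta(Z=z_l,\ C^*=\tau)>0$ for $l=0,\dots,d$.

**C3.** $\beta_2\ne0$.

Condition **C2** is intended for categorical covariates, with $z_0$ as the reference category.

The *information* for a scalar parameter is the infimum of the Fisher information at $\theta$ over one-dimensional submodels that are differentiable in quadratic mean and along which that parameter has derivative one.

**Theorem 1.** ***(Information)***

(1) Let $\gamma$ be irrational. Let $F$ be any distribution, not necessarily of bounded support, that has a finite second moment and whose support has an accumulation point. The information for $\gamma$ is zero, even if $F$ is the only other unknown. The information for every non-zero component of $\beta_2$ is zero, even if $\gamma$ is known.

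(2) Let $\gamma$ be rational and assume **C1**–**C3**. In the model $\Theta$, the information for $\gamma$ and for every component of $\beta_1$ and $\beta_2$ is positive.

Call $\gamma$ of *Roth type* if, for every $\sigma>0$, there is $c>0$ such that $\operatorname{dist}(q\gamma,\mathbb Z)\ge cq^{-1-\sigma}$ for all integers $q\ge1$. Almost every real number has this property, by the Borel–Cantelli lemma. For real $\sigma$, put

$$
\varrho_n(\sigma)=\begin{cases}n^{-1/2}\exp\{(\log n)^{1/3+\sigma}\},&\gamma>0,\\ n^{-1/2}\exp\{(\log\log n)^{2+\sigma}\},&\gamma<0.\end{cases}
$$

For $0<\xi<1/2$, let $\theta_{n,\xi}$ denote $\theta$ with $\gamma$ replaced by $\gamma+n^{-\xi}$.

**Theorem 2.** ***(Upper bounds)*** Under **C1**–**C3**, the following hold.

(1) For every $\gamma$, $|\widehat I_n(\beta_{1,k})|=O_p(n^{-1/2})$ and $|\widehat I_n(\beta_{2,k})|=O_p(n^{-1/2}\log^2n)$.

(2) If $\gamma$ is rational, all the intervals have length $O_p(n^{-1/2})$.

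(3) If $\gamma$ is of Roth type, $|\widehat I_n(\gamma)|=O_p(\varrho_n(\sigma))$ for every $\sigma>0$.

(4) If $\gamma$ is rational, then $|\widehat I_n(\gamma)|=O_p(n^{-\xi})$ under $\theta_{n,\xi}$.

The parametric order in (2) cannot be improved. For the other cases, say that intervals $I_n$ have *length at least $a_n$* if $\liminf_nP(|I_n|\ge a_n)\ge1-2\alpha$.

**Theorem 3.** ***(Lower bounds)*** Assume **C1**, and let $I_n$ be any honest intervals for $\gamma$.

(1) If $\gamma$ is irrational, $I_n$ has length at least $Kn^{-1/2}$ for every $K$. So do all honest intervals for a non-zero component of $\beta_2$.

(2) If $\gamma$ is of Roth type, $I_n$ has length at least $\varrho_n(-\sigma)$ for every $\sigma>0$.

(3) If $\gamma$ is rational, then under $\theta_{n,\xi}$, $I_n$ has length at least $n^{-\xi-\sigma}$ for every $\sigma>0$.

(4) Fix the other components of $\theta$. For all $\gamma$ in a dense $G_\delta$ subset of $(-B,B)$, there is a subsequence of sample sizes along which $I_n$ has length at least $n^{-\sigma}$ for every $\sigma>0$.

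The statements about $\gamma$ remain true when $\gamma$ and $F$ are the only unknowns.

**Corollary 1.**

(1) For every non-empty open interval $\Gamma\subset(-B,B)$ and every $\sigma>0$,
$$
\liminf_{n\to\infty}\ \inf_{\widehat\gamma}\ \sup_{\theta\in\Theta:\ \gamma\in\Gamma}P_\theta(|\widehat\gamma-\gamma|>n^{-\sigma})\ge1/2 .
$$

(2) If $\theta\in\Theta$ satisfies **C2** and $\alpha=1/\log n$, Step 3 selects exactly the non-zero components of $(\beta_1,\beta_2)$ with probability tending to one.

## 3 The Role of the Association Parameter

This section is an informal guide to the proofs. Factorial moments of the recurrence count produce powers of $v$. Derivatives of the survival curve with respect to cumulative hazard produce powers of $w$. The data therefore measure weighted averages of $v^iw^j$, with a noise level that grows rapidly in $i+j$. These averages are essentially values of one moment generating function at the points $i+j\gamma$.

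**Rational $\gamma$.** If $\gamma=a/b$, then $w^b=e^{b\kappa}v^a$, so different measurements fall on the same point. Their agreement is a restriction that does not involve $F$. For example, the values $\gamma=1$ and $\gamma=-0.6$ in the simulations of Chan et al. (2024) give $w=e^\kappa v$ and $v^3w^5=e^{5\kappa}$.

**Typical irrational $\gamma$.** The points are all distinct, and they can be compared only by interpolation. When $\gamma<0$, they extend in both directions. When $\gamma>0$, they lie on a half-line, and the accurately measured ones are near its end, where they are sparse. This is why the sign of $\gamma$ changes the rate.

**Nearly rational $\gamma$.** The points form tight clusters. The data then show that $\gamma-a/b$ is small, but they cannot determine this difference to polynomial relative accuracy.

## 4 Discussion and Conclusion

The two oracle properties behave differently once the frailty family is removed. Consistent selection remains possible for every $\gamma$. Inference at rate $\sqrt n$ remains possible for $\beta_1$. For $\gamma$ and for the non-zero components of $\beta_2$, it is possible exactly at rational $\gamma$. In particular, the rate that Huang and Wang (2004) obtained for $\gamma=1$ cannot be extended to all $\gamma$. At irrational $\gamma$, a standard error of order $n^{-1/2}$ for $\widehat\gamma$ owes its order to the assumed frailty family.

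Our results have limitations. The upper bounds use a bounded frailty, a fixed dimension and covariates with atoms. The procedure establishes what is attainable, and we have not studied its computation. At irrational $\gamma$, the loss for $\beta_2$ is unbounded and at most $\log^2n$, but we have not found its exact order. The lower bound for $\beta_2$ raises $H_0$ to a power, so it does not apply to a fixed piecewise constant family of hazards; compare Ridder and Woutersen (2003). The lower bounds for $\gamma$ have no such restriction.

## Appendix I: Proof of Zero Information at Irrational $\gamma$

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. They may depend on the true parameter and on fixed exponents. They do not depend on $n$, on the alternative parameter, or on the moment indices $i,j$. The imaginary unit is $\mathrm i$. The classical inequalities of Bernstein, Markov and Chebyshev used below are in Boas (1954) and Borwein and Erdélyi (1995).

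**Lemma 1:** *For any $F$ and any $\psi\in L^2(P_\theta)$, the function $\Psi(v,w)=\int\psi\,p_{v,w}\,dQ$ is entire on $\mathbb C^2$, and*
$$
|\Psi(v,w)|\le\|\psi\|_2\exp\{C(1+|v|^2+|w|)\}.
$$
*For $\theta\in\Theta$, the constant depends only on $B$.*

**Proof of Lemma 1.** Write $N=N(Y)$. Restricting the integral in (2.2) to a bounded set of positive mass gives $p_\theta\ge c^{N+1}$. Also, $|p_{v,w}|\le|v|^Ne^{C(1+|v|+|w|)}$. By the Cauchy–Schwarz inequality,
$$
\Big(\int|\psi|\,|v|^N\,dQ\Big)^2\le\frac{\|\psi\|_2^2}{c}\int(|v|^2/c)^N\,dQ\le\|\psi\|_2^2\,e^{C(1+|v|^2)},
$$
because under $Q$ the count $N$ is dominated by a Poisson variable with bounded mean. This proves the bound. It also gives an integrable majorant on each bidisc, so $\Psi$ is entire. ∎

Put $f_\gamma(\zeta)=\Psi(e^\zeta,e^{\kappa+\gamma\zeta})$. This function is entire, and $f_\gamma(u)=\mathbb E[\psi\mid u]$. For every integer $m$,
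$$
f_\gamma(u+2\pi\mathrm im)=\Psi\big(e^u,\ e^{\kappa+\gamma u}e^{2\pi\mathrm im\gamma}\big). \tag{A.1}
$$
Thus analytic continuation moves the terminal frailty while leaving the recurrent frailty fixed.

**Proof of Theorem 1 (1).** Extend $H_0$ linearly beyond $\tau$ and put $E=e^{\beta_2^\top Z}H_0(D)$. Given $u$, this variable is exponential with rate $w$ and is independent of $(Z,C^*,N^*)$. The observation $X$ is a fixed function of $(Z,C^*,N^*,E)$.

Let $\mathcal T$ be the closure in $L^2(P_\theta)$ of the functions $\mathbb E[a(u)\mid X]$, where $a$ is bounded with mean zero. Suppose that $\psi$ has mean zero and is orthogonal to $\mathcal T$. Then $f_\gamma$ vanishes on the support of $F$, so $f_\gamma\equiv0$. Since $\gamma$ is irrational, (A.1) shows that $\Psi(e^u,\cdot)$ has infinitely many zeros on a circle. Hence $\Psi(e^u,\cdot)\equiv0$.

Let $\bar\psi(u,s)=\mathbb E[\psi\mid u,E=s]$, computed by integrating out $(Z,C^*,N^*)$. For every $w'>0$,
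$$
0=\Psi(e^u,w')=\int_0^\infty\bar\psi(u,s)\,w'e^{-w's}\,ds .
$$
Uniqueness of Laplace transforms gives $\bar\psi=0$ almost everywhere. Therefore
$$
\mathbb E[g(u,E)\mid X]\in\mathcal T\quad\text{for every square-integrable $g$ with mean zero.} \tag{A.2}
$$

Consider two paths, keeping the definition of $E$ fixed at the true parameter. The first replaces $\gamma$ by $\gamma+t$. The second replaces $(\beta_2,H_0)$ by $((1+t)\beta_2,H_0^{1+t})$; this is the power transformation of Ridder (1990). Each path changes only the law of $E$ given $u$, whose survival function becomes $\exp(-we^{tu}s)$ or $\exp(-ws^{1+t})$. These are smooth location–scale changes of $\log E$. As $\int u^2dF<\infty$, they are differentiable in quadratic mean, with scores
$$
g=u(1-wE)\qquad\text{and}\qquad g=1+(1-wE)\log E .
$$

Combine either path with $dF_t=(1-ta)\,dF$. The observed model is then differentiable in quadratic mean with score $\mathbb E[g-a\mid X]$ (van der Vaart, 1998, Lemma 25.34). By (A.2), the norm of this score can be made arbitrarily small. The derivative of $\gamma$ along the first path is one, and that of $\beta_{2,k}$ along the second is $\beta_{2,k}$. ∎

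## Appendix II: Proof of the Lower Bounds

Assume **C1**. In Lemmas 2–5, $\tilde\theta$ differs from $\theta$ only in $(\gamma,F)$. Put $\chi=\|dP_{\tilde\theta}/dP_\theta-1\|_{L^2(P_\theta)}$. If $n\chi^2\to0$, the total variation distance between the laws of the two samples tends to zero. An honest interval then contains both $\gamma$ and $\tilde\gamma$ with probability at least $1-2\alpha-o(1)$.

Let $\mathcal H$ be the class of entire functions with $|\Psi(v,w)|\le\exp\{K_1(1+|v|^2+|w|)\}$, where $K_1=K_1(B)$ is sufficiently large. Given $\tilde\gamma\in(-B,B)$ and $\Psi\in\mathcal H$, put
$$
\eta=\int_I|f_{\tilde\gamma}(u)|\,du,\qquad \omega=\sup_{|u|\le B}|f_{\tilde\gamma}(u)-f_\gamma(u)|.
$$
The next two lemmas hold uniformly in $\gamma,\tilde\gamma\in(-B,B)$.

**Lemma 2:** *There is a distribution $\tilde F$ on $[-B,B]$ for which $\chi\le\sup_{\Psi\in\mathcal H}(\omega-f_0\eta)$.*

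**Proof of Lemma 2.** Take $d\tilde F=dF+a(u)\,du$, where $a$ is supported on $I$, $|a|\le f_0$ and $\int a=0$. Then
$$
\chi=\max_{\|\psi\|_2\le1}\Big\{\int(f_{\tilde\gamma}-f_\gamma)\,dF+\int_If_{\tilde\gamma}\,a\,du\Big\}.
$$
The expression is affine and continuous in each of $a\in L^2(I)$ and $\psi\in L^2(P_\theta)$. Both range over convex, weakly compact sets. By the minimax theorem, the minimum over $a$ may be exchanged with the maximum over $\psi$.

For fixed $\psi$, let $m$ be a median of $f_{\tilde\gamma}$ on $I$, and take $a=-f_0\operatorname{sign}(f_{\tilde\gamma}-m)$. This is admissible, because an analytic function is either constant or has level sets of measure zero. The second integral becomes $-f_0\int_I|f_{\tilde\gamma}-m|$. Finally, $\Psi-m\in\mathcal H$ by Lemma 1, and subtracting $m$ does not change $\omega$. ∎

**Lemma 3:** *For every $R\ge B$ and $0<\sigma<1$, there is $C$ such that $\sup_{|\zeta|\le R}|f_{\tilde\gamma}(\zeta)|\le C\eta^{1-\sigma}$ for all $\Psi\in\mathcal H$.*

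**Proof of Lemma 3.** The functions $f_{\tilde\gamma}$ are uniformly bounded on each disc, so we may assume $0<\eta<1$. For any $\rho>1$, their Taylor polynomials of degree $m$ have error at most $C_\rho\rho^{-m}$ on $|\zeta|\le R$. Expansion in Legendre polynomials on $I$ gives $C_0>1$ such that $\sup_{|\zeta|\le R}|p|\le C_0^{m+1}\int_I|p|$ whenever $\deg p\le m$. Hence
$$
\sup_{|\zeta|\le R}|f_{\tilde\gamma}|\le C_\rho'\,C_0^m(\eta+\rho^{-m}).
$$
Choose $\rho=C_0^{1/\sigma}$ and the least $m$ with $\rho^{-m}\le\eta$. ∎

We also need an interpolation bound. Put $R_1=2e^{B+B^2}$, fix $|u|\le B$, and let $g=\Psi(e^u,\cdot)$. Suppose that $z,w_1,\dots,w_M$ lie in the disc of radius $R_1$, that the $w_m$ are at least $s$ apart, and that $|z-w_m|\le t$ for all $m$. Lagrange's formula, with Hermite's integral for the remainder taken on the circle of radius $5R_1$, gives
$$
|g(z)|\le M(t/s)^{M-1}\max_m|g(w_m)|+C\{t/(4R_1)\}^M. \tag{A.3}
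$$

**Lemma 4:** *Let $\gamma$ be of Roth type, $\sigma>0$ and $\tilde\gamma=\gamma+\varrho_n(-\sigma)$. Then $\tilde F$ can be chosen so that $\sqrt n\,\chi\to0$.*

**Proof of Lemma 4.** Write $\Delta=\varrho_n(-\sigma)$, $\ell=\log n$ and $f=f_{\tilde\gamma}$. We always have $\omega\le C\Delta$, so in Lemma 2 only functions with $\eta\le C\Delta$ matter. For these, Lemma 3 gives $|f|\le e^{-\ell/4}$ on the unit disc when $n$ is large. We propagate this bound to the points $\zeta=u+2\pi\mathrm im$, with $|u|\le B$ and $1\le m\le M$.

*Case $\gamma>0$.* With $A=B+1$, the function $f$ is uniformly bounded on $\operatorname{Re}\zeta\le A$. Remove the unit disc from this half-plane. The maximum principle for subharmonic functions bounded above gives
$$
\log|f(\zeta)|\le C-\frac\ell4\,\frac{\log|1-2A/\zeta|}{\log(2A+1)},
$$
since the last ratio is harmonic, bounded, zero on the boundary line, and at most one on the circle. At the chosen points,
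$$
|1-2A/\zeta|^2=1+4A(A-u)/|\zeta|^2\ge1+c/M^2 .
$$
Thus $\log|f|\le C-c\ell/M^2$ there. Take $M=\lfloor\ell^{1/3}/\log\ell\rfloor$.

*Case $\gamma<0$.* Now $\log|f(\zeta)|\le Ce^{C|\operatorname{Re}\zeta|}$. For $A=c\log\ell$ with $c$ small, this is at most $\ell^{1/4}$ on the strip $|\operatorname{Re}\zeta|\le A$. The same argument in the strip gives
$$
\log|f(\zeta)|\le\ell^{1/4}-\frac\ell4\,\frac{\log|\cot\{\pi\zeta/(4A)\}|}{\log(2A)} .
$$
Recall that $|\cot(x+\mathrm iy)|^2=(\cosh2y+\cos2x)/(\cosh2y-\cos2x)$. At the chosen points, the squared modulus of the cotangent is therefore at least $1+e^{-\pi^2M/A}$. Take $M=\lfloor A\log\ell/(4\pi^2)\rfloor$, which has order $\log^2\ell$. Then $e^{-\pi^2M/A}\ge\ell^{-1/4}$, and $\log|f|\le-\ell^{1/2}$ at those points.

In both cases, $\log|f(u+2\pi\mathrm im)|/(M\log M)\to-\infty$ uniformly. By (A.1), these values of $f$ are the values of $g$ at $w_m=e^{\kappa+\tilde\gamma u}e^{2\pi\mathrm im\tilde\gamma}$. The $w_m$ are at least $cM^{-2}$ apart, since $\gamma$ is of Roth type and $M^3\Delta\to0$. Hence (A.3), with $t=2R_1$, gives $|g|\le C2^{-M}$ on the disc of radius $R_1$. Cauchy's estimate yields $\omega\le C\Delta2^{-M}=o(n^{-1/2})$. Now apply Lemma 2. ∎

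**Lemma 5:** *Fix a rational $a/b\in(-B,B)$, a number $0<\sigma\le1$, an integer $J\ge1$, and all components of $\theta$ except $\gamma$. Let $\gamma=a/b+\epsilon$ and $\tilde\gamma=\gamma+|\epsilon|^{1+\sigma}$. For all sufficiently small $\epsilon\ne0$, $\tilde F$ can be chosen so that $\chi\le|\epsilon|^J$.*

**Proof of Lemma 5.** Put $M=J+1$, $w_0=e^{\kappa+\tilde\gamma u}$, and $w_m=w_0e^{2\pi\mathrm imb\tilde\gamma}$ for $1\le m\le M$. All distances among $w_0,\dots,w_M$ have exact order $|\epsilon|$. By (A.1) and Lemma 3, $|g(w_m)|\le C\eta^{1-\sigma/M}$. Then (A.3) gives
$$
|g(z)|\le C(\eta^{1-\sigma/M}+|\epsilon|^M)\qquad\text{for }|z-w_0|\le|\epsilon|.
$$
The point $e^{\kappa+\gamma u}$ is within $C|\epsilon|^{1+\sigma}$ of $w_0$. Cauchy's estimate and Young's inequality therefore give
$$
\omega\le C|\epsilon|^\sigma(\eta^{1-\sigma/M}+|\epsilon|^M)\le f_0\eta+C|\epsilon|^M .
$$
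By Lemma 2, $\chi\le C|\epsilon|^{J+1}$. ∎

**Proof of Theorem 3.** For (1), use the paths of Appendix I, which stay in $\Theta$ for small $t$. Move the parameter of interest by $K/\sqrt n$. The limiting total variation distance between the sample laws is at most a constant times $K$ times the norm of the score. That norm can be made arbitrarily small.

Part (2) follows from Lemma 4. For (3), apply Lemma 5 with $\epsilon=n^{-\xi}$, $J>1/(2\xi)$ and $\sigma$ small.

For (4), fix $J$. Around each rational, choose a punctured interval of radius at most $1/(J+1)$ on which Lemma 5 holds with $\sigma=1$. The union $U_J$ of these intervals is open and dense, so $\bigcap_JU_J$ is a dense $G_\delta$ set. For $\gamma$ in this set, let $\epsilon_J$ be the corresponding displacement, and put $n_J=\lceil|\epsilon_J|^{-J}\rceil$. Then $n_J\to\infty$, $n_J\chi^2\to0$, and $\tilde\gamma-\gamma=\epsilon_J^2\ge n_J^{-2/J}$. ∎

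## Appendix III: A Sampling Inequality

The next lemma bounds an entire function from noisy values at the *nodes* $i+j\gamma$, where $i,j\ge0$ are integers. Its first case is related to the bounds of Rakhmanov (2007) for polynomials on a grid. Its second uses a product multiplier in the manner of Ingham (1934).

**Lemma 6:** *Let $\gamma$ be of Roth type, $K\ge1$ and $0<\sigma<1/2$. For small $\eta>0$, put $\ell=\log(1/\eta)$ and*
$$
k=k(\eta)=\begin{cases}\ell^{1/3+\sigma},&\gamma>0,\\(\log\ell)^{2+\sigma},&\gamma<0.\end{cases}
$$
*Suppose that $g$ is entire, $|g(z)|\le Ke^{K|z|}$, and*
$$
|g(i+j\gamma)|\le\eta\,K^{i+j+1}(i!\,j!)^2\qquad(i,j\ge0).
$$
*Then $|g(x)|\le\eta e^{Ck\log k}$ for $k\le x\le2k$. The constant and the threshold for $\eta$ depend only on $\gamma$, $K$ and $\sigma$.*

**Proof of Lemma 6.** We use two facts.

(a) Any $J$ consecutive multiples of $\gamma$ are $J^{-1+o(1)}$-dense modulo one. Indeed, Dirichlet's theorem gives coprime $a,q$ with $q\le J$ and $|q\gamma-a|\le1/J$. The Roth condition forces $q\ge J^{1-o(1)}$. For $0\le j<q$, the number $j\gamma$ is within $1/J$ of $ja/q$, and the latter numbers run through all multiples of $1/q$ modulo one.

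(b) If $|h(z)|\le e^{A|z|}$ with $A\ge1$, the $m$th Taylor coefficient of $h$ is at most $(eA/m)^m$ in modulus. Hence its Taylor polynomial of degree $N=\lceil12A\ell\rceil$ has error at most $2^{-N}\le\eta$ on $[-2\ell,2\ell]$.

*Case $\gamma>0$.* Every node $x=i+j\gamma$ satisfies $i+j\le Cx$. Put $h(z)=K^{-1}g(z)e^{-Az}$, where $A=C\log\ell$ and $C$ is large. Then $|h|\le\eta$ at all nodes in $[0,2\ell]$. By the growth bound, $|h|\le\eta$ also on all of $[\ell,2\ell]$. By (b), $h$ is within $\eta$ of a polynomial $p$ of degree at most $N\asymp\ell\log\ell$ on $[0,2\ell]$.

Put $T(t)=p(\ell(1-\cos t))$, and define $t_0>0$ by $\ell(1-\cos t_0)=k/8$. Apply (a) to the indices $j\le k/(16\gamma)$. It shows that every $x\in[k/8,\ell]$ is within $k^{-1+o(1)}$ of a node. Near that interval, $|dx/dt|=\sqrt{x(2\ell-x)}\ge c\sqrt{k\ell}$. The corresponding distance in $t$ is thus at most
$$
k^{-3/2+o(1)}\ell^{-1/2}=\ell^{-1-3\sigma/2+o(1)}=o(1/N).
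$$
So every $t$ with $t_0\le|t|\le\pi$ is within $o(1/N)$ of a point where $|T|\le2\eta$.

Let $S$ be the maximum of $|T|$ over $2t_0\le|t|\le\pi$, attained at $t^*$. We may assume $S>0$. Chebyshev's bound for a polynomial outside an interval gives $\|T\|_\infty\le Se^{C_1Nt_0}$, with $C_1$ absolute. Put $m=\lceil C_1Nt_0\rceil$, $r=\lceil e\pi/t_0\rceil$ and
$$
U(t)=T(t)\left\{\frac{\sin(r(t-t^*)/2)}{r\sin((t-t^*)/2)}\right\}^{2m}.
$$
This is a trigonometric polynomial of degree at most $N+mr=O(N)$. It satisfies $|U|\le|T|$ and $|U(t^*)|=S$.

For $|t|\le t_0$, the expression in braces has modulus at most $e^{-1}$, so $|U(t)|\le Se^{-m}<S$. The maximum of $|U|$ is therefore attained where $t_0\le|t|\le\pi$. Bernstein's inequality $\|U'\|_\infty\le(\deg U)\|U\|_\infty$ gives $\|U\|_\infty\le2\eta+o(1)\|U\|_\infty$. Hence $S\le3\eta$.

Since $\ell(1-\cos2t_0)\le k/2$, we obtain $|g(x)|\le4K\eta e^{2Ak}$ on $[k,2k]$. This is the claim, because $A=O(\log k)$.

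*Case $\gamma<0$.* For $|x|\le\ell$, apply (a) to $\lfloor k\rfloor$ consecutive indices $j$ starting at $\lceil|x/\gamma|\rceil$. This gives a node $y=i+j\gamma$ within $k^{-1+o(1)}$ of $x$, with $i+j\le C(k+|y|)$.

Let $p$ be the polynomial supplied by (b) for $g/K$. Its degree is at most $N=O(\ell)$. At the nodes just chosen,
$$
|p(y)|\le\eta\exp\{C(k+|y|)\log(k+|y|)\}. \tag{A.4}
$$
The coefficient bound in (b) also gives $|p(x)|\le e^{eK\ell}(|x|/\ell)^N$ for $|x|\ge\ell$.

Fix $x^*\in[k,2k]$. Put $k_\nu=2^\nu k$ for $0\le\nu\le\nu_1$, where $\ell/4<k_{\nu_1}\le\ell/2$. Put $m_\nu=\lceil C_2k_\nu\log k_\nu\rceil$ and
$$
U(x)=p(x)\prod_{\nu=0}^{\nu_1}\left\{\frac{\sin(e(x-x^*)/k_\nu)}{e(x-x^*)/k_\nu}\right\}^{m_\nu}.
$$
This entire function has exponential type at most $\sum_\nu em_\nu/k_\nu=O(\log^2\ell)$.

For $|x|\ge\ell$, the last factor is at most $\{\ell/(e|x|)\}^{m_{\nu_1}}$ in modulus. Since $m_{\nu_1}\ge c\ell\log\ell$, we have $|U(x)|\le\eta$ there.

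Now consider a chosen node $y$. If $|y-x^*|\le k$, then (A.4) gives $|U(y)|\le\eta e^{Ck\log k}$. Otherwise, take the largest $\nu$ with $k_\nu\le|y-x^*|$. Then $k+|y|\le Ck_\nu$, and the $\nu$th factor is at most $e^{-m_\nu}$ in modulus. For $C_2$ large, (A.4) gives $|U(y)|\le\eta$.

Bernstein's inequality for bounded functions of exponential type gives $\|U'\|_\infty\le C(\log^2\ell)\|U\|_\infty$ on the real line. Since $k^{-1+o(1)}\log^2\ell\to0$, we conclude that $\|U\|_\infty\le2\eta e^{Ck\log k}$. Finally, $U(x^*)=p(x^*)$ is within $\eta$ of $g(x^*)/K$. ∎

## Appendix IV: Proof of the Upper Bounds

Let $\theta\in\Theta$ satisfy **C2**. Let $\tilde\theta\in\Theta$ be arbitrary, subject to
$$
\mathsf d(P_\theta,P_{\tilde\theta})\le\epsilon ,
$$
where $\epsilon$ is small. A tilde marks a quantity computed under $\tilde\theta$. Put $\ell=\log(1/\epsilon)$ and
$$
\rho_l=e^{\beta_1^\top z_l},\qquad\lambda_l=e^{\beta_2^\top z_l},\qquad s_1=\tfrac12\min_l\min(\lambda_l,\lambda_l^{-1}),\qquad L_i(s)=\int v^ie^{-sw}\,dF .
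$$

The function $\phi=\tilde L_0^{-1}\circ L_0$ converts one cumulative hazard scale into the other. It satisfies $\phi(0)=0$. On any fixed interval $[0,S]$, we have $c\le\phi'\le C$. By the inverse function theorem, $\phi$ also extends to a bounded analytic function on a complex neighbourhood of that interval. The bounds and the neighbourhood are uniform in $\tilde\theta$, because $w$ and $\tilde w$ lie in a fixed compact subset of $(0,\infty)$.

**Lemma 7:** *The following bounds hold.*

(i) $|\phi(\lambda_ls)-\tilde\lambda_l\phi(s)|\le C\epsilon$ *on* $[0,1]$.

(ii) $|L_i(s)-\tilde L_i(\phi(s))|\le C^{i+1}(i!)^2\epsilon$ *on* $[s_1,1]$.

(iii) $\|\tilde\beta_1-\beta_1\|\le C\epsilon$ *and* $\|\tilde\beta_2-\beta_2\|\le C\epsilon\ell^2$.

(iv) *Under* **C3**, $|\phi(s)-\phi'(0)s|\le C\epsilon\ell^3$ *on* $[0,1]$.

**Proof of Lemma 7.** Independent censoring and the Poisson factorial moments give
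$$
-\log L_0(\lambda_lH_0(t))=\int_0^t\frac{dG_l}{A_{l0}},\qquad R_0(t)=\frac{A_*(t)}{A_{01}(\tau)},
$$
$$
\{\rho_lR_0(t)\}^iL_i(\lambda_lH_0(t))=L_0(\lambda_lH_0(t))\,\frac{A_{li}(t)}{A_{l0}(t)} .
$$
By **C2**, the denominators are bounded away from zero under both parameters. Since $1/\tilde A_{l0}$ is monotone and bounded, integration by parts shows that the first expression changes by $O(\epsilon)$ when $\theta$ is replaced by $\tilde\theta$. Therefore
$$
\tilde\lambda_l\tilde H_0(t)=\phi(\lambda_lH_0(t))+O(\epsilon).
$$
Comparing this with the case $l=0$ proves (i).

Next, $\|R_0-\tilde R_0\|_\infty\le C\epsilon$, and $R_0(t)\ge c$ when $H_0(t)\ge s_1$. The third identity then gives
$$
|\rho_l^iL_i(\lambda_ls)-\tilde\rho_l^{\,i}\tilde L_i(\phi(\lambda_ls))|\le C^{i+1}(i!)^2\epsilon,\qquad s_1\le s\le1 .
$$
The case $l=0$ is (ii). Now take $i=1$ and $s=\min(1,\lambda_l^{-1})$, and apply (ii) at $\lambda_ls$. This gives $|\rho_l-\tilde\rho_l|\le C\epsilon$, which is the first half of (iii).

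Let $e(s)=\phi(\lambda_ls)-\tilde\lambda_l\phi(s)$. By uniform analyticity, $e$ is within $\epsilon$ in $C^1[0,1]$ of a polynomial of degree $O(\ell)$. Markov's polynomial inequality and (i) give $\|e'\|_\infty\le C\epsilon\ell^2$. Since $e'(0)=(\lambda_l-\tilde\lambda_l)\phi'(0)$, the second half of (iii) follows.

For (iv), choose $l$ with $\lambda_l\ne1$. As $e(0)=0$, the last two bounds imply
$$
\left|\frac{\phi(\lambda_ls)}{\lambda_ls}-\frac{\phi(s)}s\right|\le C\epsilon\ell^2,\qquad0<s\le1 .
$$
Multiply the argument repeatedly by $\min(\lambda_l,\lambda_l^{-1})$. After $O(\ell)$ steps it is below $\epsilon$, where $\phi(s)/s=\phi'(0)+O(\epsilon)$. Summing the errors proves (iv). ∎

From now on, assume **C1**–**C3**. Put $\bar\kappa=\tilde\kappa+\log\phi'(0)$ and $\bar w=e^{\bar\kappa+\tilde\gamma u}$.

Let $g_0(s)=\exp[-1/\{(s-s_1)(1-s)\}]$ on $(s_1,1)$, and let $g_0$ be zero elsewhere. This standard bump function satisfies $\|g_0^{(j)}\|_\infty\le C^{j+1}(j!)^2$. With $\widehat g_0(w)=\int g_0(s)e^{-sw}ds$, define positive measures
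$$
d\mu=\widehat g_0(w)\,dF,\qquad d\tilde\mu=\widehat g_0(\bar w)\,d\tilde F .
$$

**Lemma 8:** *For all $i,j\ge0$,*
$$
\Big|\int v^iw^j\,d\mu-\int v^i\bar w^j\,d\tilde\mu\Big|\le C^{i+j+1}(i!\,j!)^2\epsilon\ell^3. \tag{A.5}
$$
*Along any sequence with $\epsilon\to0$, we have $\tilde\gamma\to\gamma$, $\bar\kappa\to\kappa$, and $\tilde F\to F$ weakly.*

**Proof of Lemma 8.** By Lemma 7(ii) and (iv), $L_i(s)$ and $\int v^ie^{-s\bar w}d\tilde F$ differ by at most $C^{i+1}(i!)^2\epsilon\ell^3$ on $[s_1,1]$. Integrate against $g_0^{(j)}$ and use $\int g_0^{(j)}(s)e^{-sw}ds=w^j\widehat g_0(w)$. This proves (A.5).

Take any subsequential limit $(\gamma',\kappa',F')$ of $(\tilde\gamma,\bar\kappa,\tilde F)$. Compactly supported signed measures are determined by their moments. Thus (A.5) with $j=0$ shows that $\tilde\mu\to\mu$. With $j=1$, it shows that $e^{\kappa'+\gamma'u}=e^{\kappa+\gamma u}$ for $\mu$-almost every $u$. By **C1**, $(\gamma',\kappa')=(\gamma,\kappa)$, and then $F'=F$. ∎

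**Lemma 9:** *If $\gamma$ is of Roth type, then $|\tilde\gamma-\gamma|\le\epsilon\ell^3\exp\{Ck(\epsilon)\log k(\epsilon)\}$, where $k(\cdot)$ is as in Lemma 6.*

**Proof of Lemma 9.** Put $\Delta=|\tilde\gamma-\gamma|+|\bar\kappa-\kappa|$. By Lemma 8, $\Delta\to0$ as $\epsilon\to0$, and we may assume $\Delta>0$. Let $a_0=(\bar\kappa-\kappa)/\Delta$ and $a_1=(\tilde\gamma-\gamma)/\Delta$. Define
$$
m_0(x)=\int e^{xu}\,d(\mu-\tilde\mu),\qquad m_1(x)=\int(a_0+a_1u)e^{xu}\,d\tilde\mu .
$$
Both are entire and bounded by $Ce^{B|x|}$. Expand $\bar w^j=w^je^{j\Delta(a_0+a_1u)}$ to first order in (A.5). With $\eta=\epsilon\ell^3+\Delta^2$, we obtain
$$
|m_0(x)-j\Delta m_1(x)|\le\eta\,C^{i+j+1}(i!\,j!)^2\qquad\text{at }x=i+j\gamma. \tag{A.6}
$$

The index $j$ is not an analytic function of $x$, so we eliminate it. Define
$$
\begin{aligned}
W_1(x)&=m_0(x+1)m_1(x)-m_0(x)m_1(x+1),\\
W_2(x)&=m_0(x+\gamma)m_1(x)-\{m_0(x)+\Delta m_1(x)\}m_1(x+\gamma).
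\end{aligned}
$$
Apply (A.6) at $(i,j)$, $(i+1,j)$ and $(i,j+1)$. The main terms cancel, so $W_1$ and $W_2$ satisfy the hypotheses of Lemma 6 with a fixed $K$. With $k=k(\eta)$, both are therefore at most $\eta e^{Ck\log k}$ in modulus on $[k,2k]$.

We next bound $m_1$ from below. Let $\mathbb E_x$ denote expectation under the probability measure proportional to $e^{xu}d\tilde\mu$. Then
$$
m_1(x)=(a_0+a_1\mathbb E_xu)\int e^{xu}\,d\tilde\mu .
$$
If $|a_1|\le1/(2B+2)$, the first factor has modulus at least $1/2$. Otherwise, that factor is monotone with derivative $a_1\operatorname{Var}_x(u)$. For $x\ge0$, Lemma 8 and **C1** give
$$
\operatorname{Var}_x(u)\ge e^{-2Bx}\operatorname{Var}_0(u)\ge ce^{-2Bx}.
$$
In either case, $|m_1|\ge e^{-Ck}$ throughout at least one of $[k,4k/3]$ and $[5k/3,2k]$.

Let $y$ be the midpoint of that interval, and put $q=m_0/m_1$. For $|x-y|\le B$, division of the bounds on $W_1$ and $W_2$ gives
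$$
|q(x+1)-q(x)|+|q(x+\gamma)-q(x)-\Delta|\le\eta e^{Ck\log k}.
$$
On the other hand,
$$
\int_y^{y+1}\{q(x+\gamma)-q(x)\}\,dx=\int_y^{y+\gamma}\{q(x+1)-q(x)\}\,dx .
$$
Hence $\Delta\le\eta e^{Ck\log k}\le\eta^{3/4}$.

If $\Delta^2>\epsilon\ell^3$, this gives $\Delta\le(2\Delta^2)^{3/4}$, which is false for small $\Delta$. So $\epsilon\le\eta\le2\epsilon\ell^3$ and $k(\eta)\le k(\epsilon)$. The claim follows. ∎

**Lemma 10:** *If $\gamma$ is rational, then $|\tilde\gamma-\gamma|+\|\tilde\beta_2-\beta_2\|\le C\epsilon$.*

**Proof of Lemma 10.** Write $\gamma=a/b$ in lowest terms, with $b\ge1$. Let $c_0+c_1s$ agree with $\phi$ at $s_1$ and at $1$. Define
$$
y(s)=\frac{\phi(s)-c_0}{c_1}-s,\qquad\check w=c_1\tilde w=e^{\check\kappa+\tilde\gamma u},\qquad d\nu=e^{-c_0\tilde w}d\tilde F,\qquad\check L_i(s)=\int v^ie^{-s\check w}d\nu .
$$
Then $y(s_1)=y(1)=0$. For each fixed $i$, Lemma 7(ii) reads
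$$
L_i(s)=\check L_i(s+y(s))+O(\epsilon)\qquad\text{on }[s_1,1].
$$
Put $\Delta=\sup_{[s_1,1]}|y|+|\tilde\gamma-\gamma|+|\check\kappa-\kappa|$. By Lemmas 7(iv) and 8, $\Delta\to0$ and $\nu\to F$ as $\epsilon\to0$.

We claim that $\Delta\le C\epsilon$. Otherwise, there is a sequence along which $\epsilon\to0$ and $\epsilon/\Delta\to0$. Along it, uniformly on $[s_1,1]$,
$$
V_i:=(L_i-\check L_i)/\Delta=L_i'\,y/\Delta+o(1). \tag{A.7}
$$
In particular, each $V_i$ is bounded. Write $\partial=d/ds$. Since $w^b=e^{b\kappa}v^a$, for $i\ge|a|$ we have
$$
(-\partial)^bV_i-e^{b\kappa}V_{i+a}=-\frac1\Delta\int v^i(\check w^b-w^b)e^{-s\check w}\,d\nu . \tag{A.8}
$$

The right side is bounded. So $V_{|a|}$ and its $b$th derivative are bounded, and $V_{|a|}$ has a uniformly convergent subsequence. Since $L'_{|a|}$ does not vanish, (A.7) shows that $y/\Delta$ converges uniformly along it to some $\dot y$. We may also assume that $(\tilde\gamma-\gamma)/\Delta\to\dot\gamma$ and $(\check\kappa-\kappa)/\Delta\to\dot\kappa$. Then
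$$
\|\dot y\|_\infty+|\dot\gamma|+|\dot\kappa|=1,\qquad\dot y(s_1)=\dot y(1)=0. \tag{A.9}
$$

Passing to the limit in (A.8), in the sense of distributions, gives
$$
(-\partial)^b(\dot yL_i')-e^{b\kappa}\dot yL_{i+a}'=-b\int v^iw^b(\dot\kappa+\dot\gamma u)e^{-sw}\,dF .
$$
It follows that $\dot y$ is $b$ times continuously differentiable on $(s_1,1)$. By Leibniz's rule, for each such $s$ and every $i\ge|a|$,
$$
\int v^iw^be^{-sw}\Big\{\sum_{r=1}^b\binom br(-1)^r\dot y^{(r)}(s)\,w^{1-r}-b(\dot\kappa+\dot\gamma u)\Big\}\,dF=0 .
$$

Polynomials in $v$ are dense in the continuous functions on the support of $F$. Hence the expression in braces vanishes for all $u\in I$. The functions $u,1,w^{-1},\dots,w^{1-b}$ are linearly independent on $I$; when $\gamma=0$, we have $b=1$ and the list is just $u,1$. Thus $\dot\gamma=0$ and $\dot y'=-\dot\kappa$. The boundary values force $\dot y=0$ and $\dot\kappa=0$, contradicting (A.9). This proves the claim.

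We now have $|\tilde\gamma-\gamma|\le C\epsilon$, and $\phi(s)=c_0+c_1s+O(\epsilon)$ on $[s_1,1]$. Apply Lemma 7(i) at $s=\min(1,\lambda_l^{-1})$ and at $s/2$, and subtract. All four arguments of $\phi$ lie in $[s_1,1]$. We obtain $c_1(\lambda_l-\tilde\lambda_l)s/2=O(\epsilon)$, which proves the bound for $\beta_2$. ∎

**Proof of (2.3).** Each process averaged in $G_l$, $A_*$ or $A_{li}$ is a difference of two non-negative, non-decreasing processes. For example,
$$
1\{Y\ge t\}N(t)^{[i]}=N(t)^{[i]}-1\{Y<t\}N(Y)^{[i]} .
$$
Let $U(t)$ be such a monotone process, with envelope $\bar U$. For $s\le t$,
$$
\mathbb E\{U(t)-U(s)\}^2\le\mathbb E[\bar U\{U(t)-U(s)\}].
$$
Partitioning the range of the monotone function $\mathbb E[\bar UU(t)]$ therefore covers the class with $O(x^{-2})$ brackets of size $x\|\bar U\|_2$. The bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2) gives
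$$
\mathbb E\sup_t|(\mathbb P_n-P_\theta)U(t)|\le C\|\bar U\|_2/\sqrt n .
$$
Uniformly over $\Theta$, $\mathbb EN(Y)^{2i}\le(2i)!\,\mathbb Ee^{N(Y)}\le C4^i(i!)^2$. Summing with the weights $(i!)^{-2}$ proves (2.3). ∎

The same moment bounds and the Cauchy–Schwarz inequality give
$$
\mathsf d(P_\theta,P_{\tilde\theta})\le C\,\mathsf h(P_\theta,P_{\tilde\theta})\qquad\text{on }\Theta, \tag{A.10}
$$
where $\mathsf h$ is the Hellinger distance.

**Proof of Theorem 1 (2).** By Lemma 10 and (A.10), the change in $\gamma$ or $\beta_2$ is locally at most $C\mathsf h$. Lemma 7(iii) gives the same bound for $\beta_1$. Along a path with score $g$, we have $\mathsf h=|t|\,\|g\|_2/2+o(t)$. If the parameter has derivative one, it follows that $\|g\|_2\ge2/C$. ∎

**Proof of Theorem 2.** By (2.3), with probability at least $1-K_0/K$, every member of the set in Step 1 satisfies
$$
\mathsf d(P_\theta,P_{\tilde\theta})\le(K+K_0/\alpha)/\sqrt n .
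$$
Parts (1) and (2) follow from Lemmas 7(iii) and 10. Part (3) follows from Lemma 9, used with a smaller value of $\sigma$.

For (4), the parameters $\theta_{n,\xi}$ and $\theta$ differ only in the rate of the exponential variable $E$, whose logarithm changes by at most $Bn^{-\xi}$. Hence $\mathsf h(P_{\theta_{n,\xi}},P_\theta)\le Cn^{-\xi}$. By (2.3) and (A.10), all members of the set in Step 1 are within $O_p(n^{-\xi})$ of $P_\theta$ in the distance $\mathsf d$. Apply Lemma 10 at $\theta$. ∎

**Proof of Corollary 1.** For (1), choose a rational in $\Gamma$. Apply Lemma 5 with $\epsilon=n^{-\sigma/3}$, $\tilde\gamma=\gamma+\epsilon^2$ and $J>3/(2\sigma)$. The two values are eventually more than $2n^{-\sigma}$ apart, while the total variation distance between the sample laws tends to zero. Every estimator therefore errs by more than $n^{-\sigma}$ with probability at least $1/2-o(1)$ at one of them.

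For (2), with probability at least $1-1/\log n$, the set in Step 1 contains $\theta$. On that event, all its members are within $2K_0n^{-1/2}\log n$ of $P_\theta$. By Lemma 7(iii), each regression interval contains the true coefficient and has length $O(n^{-1/2}\log^3n)$. For large $n$, it excludes zero exactly when that coefficient is non-zero. ∎
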